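# ON A PROOF OF THE MATRIX CUBE THEOREM WITHOUT DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matrix Cube Theorem of Ben-Tal and Nemirovski concerns a box of real symmetric matrices with edges of rank at most $\mu$. It states that a natural system of Linear Matrix Inequalities (LMI's) recognizes positive semidefiniteness of the box up to a factor $\vartheta(\mu)$. We give a short proof of this theorem, with the same factor, which uses no duality, separation or dilation theorem. A solution of the system is obtained as a limit of absolute values of the edges, taken in suitable bases. A second short argument gives, for even $\mu$, the closed formula for $\vartheta(\mu)$ due to Helton, Klep, McCullough and Schweighofer.

**Key words.** Matrix cube, robust semidefinite optimization, matrix absolute value, Gaussian quadratic forms

**AMS subject classifications.** 90C22, 15A45, 60E15

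## 1. Introduction.

Let $\boldsymbol S^m$ be the space of real symmetric $m\times m$ matrices and $\boldsymbol S^m_+$ its positive semidefinite cone; we write $A\succeq B$ for $A-B\in\boldsymbol S^m_+$. The subject of this paper is a question studied by Ben-Tal and Nemirovski [1]:

> MatrCube: *For given $B^0,\dots,B^L\in\boldsymbol S^m$ and $\rho>0$, is every matrix in the box*
> $$\mathcal C[\rho]=\Big\{B^0+\sum_{\ell=1}^L u_\ell B^\ell:\ \|u\|_\infty\le\rho\Big\}$$
> *positive semidefinite?*

The question arises, for example, when one tests a quadratic Lyapunov function against all instances of an interval matrix. It is NP-hard already for "edges" $B^1,\dots,B^L$ of rank at most 2 [1, Section 4]. A tractable substitute is the system of LMI's

$$X_\ell\succeq\pm\rho B^\ell,\quad \ell=1,\dots,L,\qquad\quad \sum_{\ell=1}^L X_\ell\preceq B^0 \tag{1}$$

in variables $X_\ell\in\boldsymbol S^m$. The Matrix Cube Theorem [1, Theorem 2.1] says that, for edges of rank at most $\mu$, this substitution costs at most a factor $\vartheta(\mu)$ in $\rho$. Here

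$$\frac1{\vartheta(k)}=\min_{\alpha\in\boldsymbol R^k,\ \|\alpha\|_1=1}\boldsymbol E\Big|\sum_{i=1}^k\alpha_i\xi_i^2\Big|, \tag{2}$$

and $\xi\sim\mathcal N(0,I_k)$ is a standard Gaussian vector.

The simplest earlier proof known to us is the original one. It embeds (1) in a semidefinite program, applies the Semidefinite Duality Theorem, eliminates $2L$ matrix variables from the dual by solving a further extremal problem, and ends with Gaussian averaging. Helton, Klep, McCullough and Schweighofer [6] gave another proof, through dilations to commuting operators and completely positive maps, and showed that the factor is sharp. For complex versions, see [2, 3].

Our proof keeps the Gaussian averaging of [1] and replaces everything before it by one observation. The obvious candidate for a solution of (1) is $X_\ell=\rho|B^\ell|$, where $|\cdot|$ is the matrix absolute value. This candidate depends on the basis in which the quadratic forms are written, while the solvability of (1) does not. The observation is:

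> (T) *If in every basis the residual $B^0-\rho\sum_\ell|B^\ell|$ has nonnegative trace, then, after an arbitrarily small increase of $B^0$, there is a basis in which the residual is positive semidefinite.*

The reason is that stretching the basis along a negative direction of the residual lowers its trace, so it is enough to minimize the trace. The trace condition itself appears in [1, (12)], as the outcome of duality. Our contribution is the direct passage from this condition to a solution of (1). It uses only the spectral theorem, compactness and one first-order expansion.

Choosing a basis by an extremal property is a classical device of John [7] and Lewis [8]. Minimization is also a known way to prove theorems of the alternative [4, Section 2.2]. The matrices we construct are minimal upper bounds of $\pm\rho B^\ell$ in the semidefinite order; such bounds are described in [9]. No result of these works is used below.

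Section 2 contains the complete proof of the theorem and shows that (T) also replaces two other duality arguments of [1]. Section 3, which is not needed for the theorem, evaluates $\vartheta(k)$ for even $k$ and verifies the numerical values announced in [1].

We need three facts on absolute values. For $M=U\,\mathrm{Diag}\{\lambda_i\}U^T$ with $U$ orthogonal, put $|M|=U\,\mathrm{Diag}\{|\lambda_i|\}U^T$ and $S_M=U\,\mathrm{Diag}\{\mathrm{sign}\,\lambda_i\}U^T$. Then

$$\begin{array}{ll}(a)& |M|\succeq\pm M,\\ (b)& S_MM=MS_M=|M|,\\ (c)& \mathrm{Tr}(S_MN)\le\mathrm{Tr}\,|N|\quad\forall N\in\boldsymbol S^m.\end{array}\tag{3}$$

The first two are evident. For the third, compute the trace in an orthonormal eigenbasis of $N$ and note that the diagonal entries of $S_M$ lie in $[-1,1]$.

## 2. The Matrix Cube Theorem.

THEOREM 2.1 (Ben-Tal and Nemirovski). *Let $B^0,\dots,B^L\in\boldsymbol S^m$ and $\rho>0$. Let $\mu\ge1$ be an integer such that $\mathrm{rank}(B^\ell)\le\mu$ for $\ell=1,\dots,L$ (there is no restriction on $B^0$).*

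(i) *Solvability of* (1) *implies $\mathcal C[\rho]\subset\boldsymbol S^m_+$.*

(ii.a) *Unsolvability of* (1) *implies $\mathcal C[\vartheta(\mu)\rho]\not\subset\boldsymbol S^m_+$.*

(ii.b) *One has $\vartheta(k)\le\frac{\pi\sqrt k}{2}$ for all $k\ge1$, and $\vartheta(2)=\frac\pi2$.*

*Proof.* After multiplying the edges by $\rho$, we may assume that $\rho=1$. Sums over $\ell$ run from $1$ to $L$.

(i): If $\{X_\ell\}$ solves (1) and $\|u\|_\infty\le1$, then $B^0+\sum_\ell u_\ell B^\ell\succeq B^0-\sum_\ell X_\ell\succeq0$.

(ii.a): We suppose that $\mathcal C[\vartheta(\mu)]\subset\boldsymbol S^m_+$ and construct a solution of (1).

$1^0$. Given $x\in\boldsymbol R^m$, the choice $u_\ell=-\vartheta(\mu)\,\mathrm{sign}(x^TB^\ell x)$ shows that

$$\vartheta(\mu)\sum_\ell|x^TB^\ell x|\le x^TB^0x .$$

Substitute $x=V\xi$, where $V$ is an $m\times m$ matrix and $\xi\sim\mathcal N(0,I_m)$, and take expectations. The matrix $M=V^TB^\ell V$ has at most $\mu$ nonzero eigenvalues, so (2) and the rotation invariance of $\xi$ give $\vartheta(\mu)\boldsymbol E|\xi^TM\xi|\ge\mathrm{Tr}\,|M|$. Hence

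$$\sum_\ell\mathrm{Tr}\,|V^TB^\ell V|\le\mathrm{Tr}(V^TB^0V)\qquad\forall V\in\boldsymbol R^{m\times m}. \tag{4}$$

$2^0$. Here is the precise form of (T).

LEMMA 2.2. *If* (4) *holds, then for every $\epsilon>0$ there is an invertible $V$ such that*

$$R(V)\equiv V^T(B^0+\epsilon I)V-\sum_\ell|V^TB^\ell V|\succeq0 .$$

*Proof.* The function $\mathrm{Tr}\,R(V)$ is continuous, and by (4) it is at least $\epsilon\,\mathrm{Tr}(V^TV)$. It therefore attains its minimum on the closed set $\{V:VV^T\succeq I\}$, which consists of invertible matrices. Let $V$ be a minimizer.

Fix $h\in\boldsymbol R^m$ and put $P=I+thh^T$, $t>0$. Since $P^2\succeq I$, the matrix $VP$ belongs to the same set. For every $M\in\boldsymbol S^m$, relations (3.c) and (3.b) give

$$\mathrm{Tr}\,|PMP|\ \ge\ \mathrm{Tr}(S_MPMP)\ =\ \mathrm{Tr}\,|M|+2t\,h^T|M|h+O(t^2),$$

and clearly $\mathrm{Tr}(PMP)=\mathrm{Tr}\,M+2t\,h^TMh+O(t^2)$. Apply the first expansion to each $M=V^TB^\ell V$, $\ell\ge1$, and the second to $M=V^T(B^0+\epsilon I)V$. The result is

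$$0\ \le\ \mathrm{Tr}\,R(VP)-\mathrm{Tr}\,R(V)\ \le\ 2t\,h^TR(V)h+O(t^2).$$

Dividing by $t$ and letting $t\to+0$, we get $h^TR(V)h\ge0$. □

$3^0$. With $V$ from the lemma, set

$$X_\ell=V^{-T}\,|V^TB^\ell V|\,V^{-1}. \tag{5}$$

Then $X_\ell\succeq\pm B^\ell$ by (3.a), and $\sum_\ell X_\ell\preceq B^0+\epsilon I$ because $R(V)\succeq0$. In particular $0\preceq X_\ell\preceq B^0+\epsilon I$, so the collections $\{X_\ell\}$ have a limit point as $\epsilon\to+0$. This limit point solves (1).

(ii.b): This is a condensed form of the computation in [1]. Let $c=\boldsymbol E|\xi_1|=\sqrt{2/\pi}$, let $D=\mathrm{Diag}\{\alpha\}$ with $\|\alpha\|_1=1$, and let $\xi,\eta\sim\mathcal N(0,I_k)$ be independent. The vectors $(\xi\pm\eta)/\sqrt2$ are standard Gaussian, and the values of the form $x^TDx$ at these two vectors differ by $2\eta^TD\xi$. Therefore

$$\boldsymbol E|\xi^TD\xi|\ \ge\ \boldsymbol E|\eta^TD\xi|\ =\ c\,\boldsymbol E\|D\xi\|_2\ \ge\ \frac{c}{\sqrt k}\,\boldsymbol E\|D\xi\|_1\ =\ \frac{2}{\pi\sqrt k},$$

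which is the first claim.

Now let $k=2$. If $\alpha_1\alpha_2\ge0$, the expectation in (2) equals 1. Otherwise $|\alpha_1-\alpha_2|=1$. Subtracting from $\alpha_1\xi_1^2+\alpha_2\xi_2^2$ its copy with $\xi_1,\xi_2$ interchanged, we get

$$\boldsymbol E|\alpha_1\xi_1^2+\alpha_2\xi_2^2|\ \ge\ \tfrac12\boldsymbol E|\xi_1^2-\xi_2^2|\ =\ \boldsymbol E\Big|\frac{\xi_1+\xi_2}{\sqrt2}\cdot\frac{\xi_1-\xi_2}{\sqrt2}\Big|\ =\ c^2=\frac2\pi ,$$

with equality at $\alpha=(\frac12,-\frac12)$. □

### 2.1. Structure of solutions to (1).

In [1, Proposition 2.5 and Lemma 3.2], duality is invoked twice more, to reduce the number of variables in (1). Reductions of both kinds can be read off (5).

COROLLARY 2.3. (i) *If* (1) *is solvable, it has a solution in which every $X_\ell$ vanishes on $\mathrm{Ker}\,B^\ell$.*

(ii) *Let $a,b\in\boldsymbol R^m$ be nonzero and $X\in\boldsymbol S^m$. Then $X\succeq\pm(ab^T+ba^T)$ if and only if $X\succeq\lambda aa^T+\lambda^{-1}bb^T$ for some $\lambda>0$.*

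*Proof.* Again let $\rho=1$. If $Y\succeq\pm M$, then $\mathrm{Tr}\,Y\ge\mathrm{Tr}\,|M|$, as is seen in an eigenbasis of $M$. Thus solvability of (1) implies (4), and steps $2^0$ and $3^0$ apply.

(i): The matrix (5) vanishes on $\mathrm{Ker}\,B^\ell$, and this property survives in the limit.

(ii): The "if" part follows by expanding $ww^T\succeq0$ for $w=\lambda^{1/2}a\pm\lambda^{-1/2}b$. For the "only if" part, take $L=1$, $B^0=X$, $B^1=ab^T+ba^T$. For unit vectors $p,q$, the vectors $p+q$ and $p-q$ are orthogonal, so

$$|pq^T+qp^T|=\tfrac12\big|(p+q)(p+q)^T-(p-q)(p-q)^T\big|=pp^T+qq^T.$$

Hence (5) reads $X_1=\lambda aa^T+\lambda^{-1}bb^T$ with $\lambda=\|V^Tb\|_2/\|V^Ta\|_2$. The inequality $X_1\preceq X+\epsilon I$ keeps both $\lambda$ and $\lambda^{-1}$ bounded as $\epsilon\to+0$, and we pass to a limit point. □

## 3. The values of $\vartheta$.

For even $k$, the following formula is due to [6, Theorem 1.2]. The proof there goes through incomplete beta functions and an extension of Simmons' theorem on the binomial distribution. The same constant appears in [10, Lemma 3.2] for forms with at most $k/2$ eigenvalues of each sign. Our idea is to split each $\xi_i^2$ into two independent halves, which makes the signs of the $\alpha_i$ irrelevant.

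THEOREM 3.1. *For every integer $k\ge1$,*

$$\vartheta(k)\le\sqrt\pi\,\frac{\Gamma(\frac k4+1)}{\Gamma(\frac k4+\frac12)},$$

*with equality when $k$ is even. In particular, $\vartheta(4)=2$.*

*Proof.* $1^0$. We use a known inequality (see [5]): if $Z,Z'$ are independent, identically distributed and integrable real random variables, then

$$\boldsymbol E|Z+Z'|\ge\boldsymbol E|Z-Z'|. \tag{6}$$

Its standard proof is as follows. Let $f_t(z)=\mathrm{sign}(z)$ for $|z|>t$ and $f_t(z)=0$ otherwise. Then

$$|z+z'|-|z-z'|=2\,\mathrm{sign}(zz')\min(|z|,|z'|)=2\int_0^\infty f_t(z)f_t(z')\,dt,$$

so the two sides of (6) differ by $2\int_0^\infty(\boldsymbol Ef_t(Z))^2dt\ge0$.

$2^0$. Let $\chi^2_\nu$ denote the gamma distribution with shape $\nu/2$ and scale 2; the parameters $\nu$ add when independent variables are added. Take independent $\gamma_i,\gamma_i'\sim\chi^2_{1/2}$, $i=1,\dots,k$. Then $\gamma_i+\gamma_i'$ is distributed as $\xi_i^2$, and the differences $\delta_i=\gamma_i-\gamma_i'$ are independent, identically distributed and symmetric. For $\|\alpha\|_1=1$, inequality (6) with $Z=\sum_i\alpha_i\gamma_i$ and $Z'=\sum_i\alpha_i\gamma'_i$ gives

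$$\boldsymbol E\Big|\sum_i\alpha_i\xi_i^2\Big|\ \ge\ \boldsymbol E\Big|\sum_i\alpha_i\delta_i\Big|\ =\ \boldsymbol E\Big|\sum_i|\alpha_i|\delta_i\Big|\ \ge\ \frac1k\,\boldsymbol E\Big|\sum_i\delta_i\Big| .$$

The last step is the triangle inequality, applied to the average over the $k$ cyclic shifts of the coefficients.

Now $\sum_i\delta_i=G-G'$ with independent $G,G'\sim\chi^2_{k/2}$. Thus

$$\frac1{\vartheta(k)}\ge\frac1k\,\boldsymbol E|G-G'|.$$

For even $k$ this is an equality: take half of the $\alpha_i$ equal to $1/k$ and the others equal to $-1/k$.

$3^0$. Put $a=k/4$. By the standard relation between gamma and beta distributions, $G+G'$ is independent of $(G-G')/(G+G')$, and this ratio has density proportional to $(1-s^2)^{a-1}$ on $(-1,1)$. Since $\boldsymbol E(G+G')=k$,

$$\frac1k\,\boldsymbol E|G-G'|=\frac{\int_{-1}^1|s|(1-s^2)^{a-1}ds}{\int_{-1}^1(1-s^2)^{a-1}ds}=\frac{1/a}{\sqrt\pi\,\Gamma(a)/\Gamma(a+\frac12)}=\frac{\Gamma(a+\frac12)}{\sqrt\pi\,\Gamma(a+1)}.\qquad\square$$

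REMARK 3.1. The remaining values announced in [1] are $\vartheta(1)=1$, which is evident, and $\vartheta(3)=1.73...$ To check the latter, note that coefficients of one sign give the value 1 in (2). Otherwise, symmetry and convexity reduce the problem to $\alpha=(\frac r2,\frac r2,r-1)$, $0<r<1$. The variable $w=(\xi_1^2+\xi_2^2)/2$ is standard exponential, so $\boldsymbol E|rw-y|=y-r+2re^{-y/r}$ for $y\ge0$. Averaging over $y=(1-r)\xi_3^2$ shows that $1/\vartheta(3)$ is the minimum of the convex function

$$g(r)=1-2r+2r\sqrt{\frac r{2-r}},\qquad\text{where}\quad g'(r)=-2+\frac{2\sqrt r\,(3-r)}{(2-r)^{3/2}}.$$

We have $g(0.5)=1/\sqrt3$ and $-0.08<g'(0.5)<0<g'(0.53)$. The minimum therefore lies between $1/\sqrt3-0.0024$ and $1/\sqrt3$, whence $\sqrt3\le\vartheta(3)<1.74$. The exact description of $\vartheta(k)$ for general odd $k$, given in [6], is not reproved here.
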